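# The Smallest Eigenvalue of a Random Gram Matrix and the Stability of Projection Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** A least squares estimator is stable when the empirical norm dominates the norm of the design on the projection space. We determine when this happens, for every finite-dimensional space and every distribution of the design. The smallest eigenvalue of the empirical Gram matrix is given by a deterministic variational formula, up to an arbitrarily small additive error and a dimension-free factor in the sample size. No logarithm is lost and no moment beyond the second is assumed. We deduce a necessary and sufficient condition in terms of covering numbers. As an application, we show that least squares on hyperbolic crosses in dimension $p\ge2$ needs no logarithmic oversampling, and that independent uniform points recover functions of mixed smoothness at the optimal rate.

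**Keywords** nonparametric regression · least squares · Gram matrix · Christoffel function · hyperbolic cross

## 1 Introduction

Suppose that we observe

$$Y_i=b(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

The $X_i$ are i.i.d. with distribution $\mu$ on an arbitrary measurable space $A$. The $\varepsilon_i$ are i.i.d., centered, of variance $\sigma^2$ and independent of the design. Let $S\subset \mathrm L^2(\mu)$ have dimension $D$, and let $\hat b$ be the least squares estimator on $S$. Its risk in the empirical norm is known exactly. To pass to the prediction risk, one pays the factor

$$K_n^\mu(S):=\sup_{t\in S\setminus\{0\}}\frac{\|t\|_\mu^2}{\|t\|_n^2}=\frac1{\lambda_{\min}(\widehat{\mathbf G})},$$

where $\widehat{\mathbf G}$ is the empirical Gram matrix of a $\mu$-orthonormal basis $\psi_1,\dots,\psi_D$ of $S$. Our goal is to find the size of this factor for all $S$ and all $\mu$.

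Two main families of sufficient conditions are known. The first uses the Christoffel function $k:=\sum_j\psi_j^2$. By the inequalities of Rudelson (1999) and Tropp (2012), $n\gtrsim\|k\|_\infty\log D$ observations are enough. Cohen et al (2013) applied this to least squares. On non-compact domains, Comte and Genon-Catalot (2020) and Dussap (2023) restrict their model collections by conditions of this type. The logarithm is needed for histograms, because every cell must receive an observation. However, the condition is far from necessary: for linear functions of a Gaussian vector, $\|k\|_\infty$ is infinite and $n\asymp D$ is enough.

The second family asks that no function of $S$ concentrate its norm on a small set. Then $n\asymp D$ suffices, see Srivastava and Vershynin (2013), Yaskov (2014), Koltchinskii and Mendelson (2015) and Oliveira (2016). The usual spaces of nonparametric estimation do not satisfy this with dimension-free constants (Saumard 2018).

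More recently, Brailovskaya and van Handel (2024) and Tropp (2025) have compared $\widehat{\mathbf G}$ with a Gaussian matrix. The first comparison has error terms that are logarithmic in $D$, and the second is one-sided. Sufficient conditions based on entropy are surveyed by Dai et al (2026). Matching bounds are known for particular spaces, such as polynomials on the Boolean cube (Weinberger 2026). We know of no earlier condition that is necessary and sufficient for general spaces with dimension-free constants.

We make three contributions.

1. We give a formula for $\lambda_{\min}(\widehat{\mathbf G})$ (Theorem 1). Informally,
$$\lambda_{\min}(\widehat{\mathbf G})\approx\inf_u\frac{\mathbb E\int_{\{k\le n\}}\big(u(x)^2\wedge n\big)\,\mathrm d\mu(x)}{\mathbb E\|u\|_\mu^2},$$
where $u$ ranges over the 1-sub-Gaussian random elements of $S$ with $\mathbb E\|u\|_\mu^2\ge1$. The formula also covers penalized least squares.
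2. We turn it into a criterion involving only $k$ and covering numbers (Theorem 2).
3. We treat hyperbolic crosses (Theorem 3), for which neither family above gives the right order. Rectangular trigonometric models need $D\log D$ observations, whereas hyperbolic crosses need only $O(D)$.

The main step writes the lowest eigenvector of $\widehat{\mathbf G}$ as the limit of a martingale with sub-Gaussian increments, each of which reveals a controlled amount of information about the sample. The increments are orthogonal, so the contributions of the different scales add up without a logarithm. Splitting a measure into concentrated components at a small cost in entropy is an idea found in Austin (2018) and Eldan (2020). Chaining with mutual information appears in Asadi et al (2018), and our use of the chain rule is in the spirit of Marton (1986).

**Outline of the paper** Section 2 states the formula and its consequence for the risk of $\hat b$. Section 3 gives the criterion by covering numbers, and Section 4 deals with hyperbolic crosses. The proofs are in Section 6.

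**Notations**

- $\|t\|_\mu^2:=\int t^2\,\mathrm d\mu$ and $\|t\|_n^2:=\frac1n\sum_it(X_i)^2$. The Euclidean norm is $|\cdot|$.
- A random vector $u$ is *$\theta$-sub-Gaussian* if $\mathbb Ee^{\langle a,u\rangle}\le e^{\theta^2|a|^2/2}$ for all $a$.
- For $H\ge0$, $\delta_H(f):=\|(|f|-H)_+\|_\mu$ is the distance from $f$ to the functions bounded by $H$. It is convex in $f$, and $\delta_{H+H'}(f+g)\le\delta_H(f)+\delta_{H'}(g)$.
- $\mathrm{Ent}$, $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ denote Shannon entropy, Kullback–Leibler divergence and mutual information.
- $c$ and $C$ are positive constants, universal unless stated otherwise.

## 2 Formula for the smallest eigenvalue

Let $\psi\colon A\to\mathbb R^D$ be square integrable, and set

$$k:=|\psi|^2,\qquad \mathbf G:=\int\psi\psi^\top\mathrm d\mu,\qquad\widehat{\mathbf G}:=\frac1n\sum_{i=1}^n\psi(X_i)\psi(X_i)^\top.$$

Let $\mathbf P\succeq0$ be a deterministic penalty matrix with $\mathbf P+\mathbf G\preceq\mathbf I$. We study

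$$\ell_n:=\mathbb E\big[1\wedge\lambda_{\min}(\mathbf P+\widehat{\mathbf G})\big].$$

The *orthonormal case* is the one where $\mathbf P=0$ and $\psi$ is an orthonormal basis of $S$. We then identify $S$ with $\mathbb R^D$.

Let $\mathscr U$ be the set of 1-sub-Gaussian random vectors $u$ in $\mathbb R^D$ such that $\mathbb E|u|^2\ge1$. For $T>0$, define

$$Q_T(a):=a^\top\mathbf Pa+\int_{\{k\le T\}}\big(\langle a,\psi\rangle^2\wedge T\big)\,\mathrm d\mu,\qquad \Phi(T):=\inf_{u\in\mathscr U}\frac{\mathbb E\,Q_T(u)}{\mathbb E|u|^2}.$$

The function $\Phi$ is nondecreasing and takes its values in $[0,1]$. Its definition involves no sample.

**Theorem 1** *For all $n\ge1$ and all $T>0$,*

$$\Phi(T)-12\Big(\frac Tn\Big)^{1/3}-\frac1{\sqrt n}\ \le\ \ell_n\ \le\ \Phi(T)+17\Big(\frac nT\Big)^{1/2}+\frac1{\sqrt n}.$$

The lower bound is useful when $T$ is a small multiple of $n$, and the upper bound when $T$ is a large multiple of $n$. Together they determine the sample size needed to reach any given level. Put

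$$N(\lambda):=\inf\{n\ge1:\ell_n\ge\lambda\},\qquad T(\lambda):=\inf\{T\ge1:\Phi(T)\ge\lambda\}.$$

**Corollary 1** *If $0<\eta<\lambda\le1-\eta$, then $c\,\eta^4\,T(\lambda-\eta)\le N(\lambda)\le C\eta^{-3}\,T(\lambda+\eta)$.*

The two families of sufficient conditions, and the obstruction caused by empty cells, are simple bounds on $\Phi$.

**Proposition 1** *The following hold in the orthonormal case.*

1. *$\Phi(T)\ge1-4\int k\,e^{-T/(2k)}\,\mathrm d\mu$.*
2. *For all $L>0$, $\Phi(T)\ge\inf_{t\in S,\,\|t\|_\mu=1}\int(t^2\wedge L)\,\mathrm d\mu-CLD/T$.*
3. *Let $t_1,\dots,t_q\in S$ be orthonormal, with $q\ge3$. Let $B_1,\dots,B_q$ be sets with $\mu(B_j)\le a$ and $\int_{B_j^c}t_j^2\,\mathrm d\mu\le\eta$. Then $\Phi(T)\le\eta+aT/\log q$.*

For the regression problem we obtain the following bound. Its exceptional probability has no dimensional prefactor.

**Corollary 2** *In the orthonormal case, let $T\ge1$ and $\phi:=\Phi(T)>0$. The event $\Omega:=\{K_n^\mu(S)\le8/\phi\}$ satisfies $\mathbb P[\Omega^c]\le2\exp(-c\phi^4n/T)$, and for all $b\in\mathrm L^2(\mu)$,*

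$$\mathbb E\big[\|\hat b-b\|_\mu^2\mathbf 1_\Omega\big]\le\Big(1+\frac8\phi\Big)\inf_{t\in S}\|b-t\|_\mu^2+\frac8\phi\,\frac{\sigma^2D}n.$$

Dussap (2023) allows the covariates to have different distributions. The upper bound of Theorem 1 cannot hold in that setting, since the design may be an exact quadrature rule. The lower bound survives in the following form.

**Proposition 2** *Let the $X_i$ be independent with distributions $\mu_i$, let $\mu:=\frac1n\sum_i\mu_i$, and assume $\mathbf P+\mathbf G=\mathbf I$. Then*

$$1-\ell_n\le\frac e{e-1}\Big(1-\Phi(T)+12(T/n)^{1/3}\Big).$$

## 3 Criterion by covering numbers

We stay in the orthonormal case and write $B_S$ for the unit ball of $S$. For $\eta\in(0,\frac12]$, define the truncated Christoffel constant

$$\mathsf K_\eta:=\min\Big\{K\ge0:\ \sup_{t\in B_S}\int_{\{k>K\}}t^2\,\mathrm d\mu\le\eta^2\Big\}.$$

Let $\mathsf N_\eta(H)$ be the least cardinality of a set $\mathscr W\subset S$ such that each $t\in B_S$ satisfies $\delta_H(t-w)\le\eta$ for some $w\in\mathscr W$. This is a covering number for the uniform norm in which an additional $\mathrm L^2$ error $\eta$ is allowed. Set

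$$\mathsf E_\eta:=\sup_{H>0}H^2\log\mathsf N_\eta(H).$$

**Theorem 2**

1. *If $n\ge16\eta^{-10}(\mathsf K_\eta+\mathsf E_\eta)$, then $\ell_n\ge1-C\eta^2$.*
2. *If $\ell_n\ge1-\eta^2/16$, then $n\ge c\,\eta^{10}(\mathsf K_\eta+\mathsf E_\eta)$.*

*Remark 1* Consider any family of pairs $(S,\mu)$. It satisfies $N(\lambda)=O(D)$ for every $\lambda<1$ if and only if $\mathsf K_\eta+\mathsf E_\eta=O(D)$ for every $\eta$. The same holds with any other rate in place of $D$. The criterion involves a supremum over the heights $H$, where a direct chaining argument would give a sum.

## 4 Hyperbolic crosses

Let $\mu$ be the uniform distribution on the torus $\mathbb T^p$. Consider first a tensor product of trigonometric spaces with odd dimensions $m_1,\dots,m_p$, and $D=m_1\cdots m_p\ge3$. Here $k=D$. Translates of the normalized Dirichlet kernel form an orthonormal basis, and each has all but $\eta$ of its squared norm on a set of measure $C(p,\eta)/D$. Proposition 1 and Corollary 1 therefore give the familiar order $N(\lambda)\asymp D\log D$.

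Now let $S^{\mathrm{hc}}_L$ be the space of real trigonometric polynomials whose frequencies $\boldsymbol j\in\mathbb Z^p$ satisfy $\prod_i(1+|j_i|)\le2^L$. Its dimension is $D\asymp2^LL^{p-1}$, and again $k=D$. For $s>1/2$, the space $\mathrm H^s_{\mathrm{mix}}$ is defined by the norm

$$\|f\|_{(s)}^2:=\sum_{\boldsymbol j}\prod_i(1+|j_i|)^{2s}\,|\hat f(\boldsymbol j)|^2.$$

**Theorem 3** *Let $p\ge2$, $s>1/2$ and $\eta\in(0,1)$. There is $C=C(p,s,\eta)$ such that for all integers $L\ge1$ and $n\ge C2^LL^{p-1}$,*

$$\mathbb E\sup_{f\in\mathrm H^s_{\mathrm{mix}}\setminus\{0\}}\frac{\big(\|f\|_\mu^2-\|f\|_n^2\big)_+}{\|f\|_\mu^2+4^{-sL}\|f\|_{(s)}^2}\le\eta.$$

**Corollary 3** *Let $p\ge2$, $s>1/2$ and $\eta\in(0,1)$.*

1. *For $S=S_L^{\mathrm{hc}}$, we have $\ell_n\ge1-\eta$ as soon as $n\ge C(p,\eta)D$.*
2. *Let $n\ge2$, and let $\mathcal I_nf$ be the interpolant of $f$ at $X_1,\dots,X_n$ with least norm $\|\cdot\|_{(s)}$. With probability at least $1-\eta$,*
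$$\sup_{\|f\|_{(s)}\le1}\|f-\mathcal I_nf\|_\mu\le C(p,s,\eta)\,n^{-s}(\log n)^{s(p-1)}.$$

*Remark 2* The rate in part 2 is that of the approximation numbers of $\mathrm H^s_{\mathrm{mix}}$ in $\mathrm L^2$, so no choice of $n$ points does better. For independent uniform points, Krieg and Ullrich (2021) obtained $n^{-s}(\log n)^{sp}$. Dolbeault et al (2023) reached the optimal rate by extracting a subsample, using the solution of the Kadison–Singer problem; see also Krieg and Ullrich (2026). Corollary 3 shows that no extraction is needed when $p\ge2$. Both parts fail for $p=1$, because the largest gap between the points has order $(\log n)/n$.

## 5 Concluding remark

Instability of least squares has exactly two sources. A function of the model may live where the Christoffel function exceeds $n$. Or the model may contain so many peaked functions that the sample misses one of them, which sub-Gaussian vectors detect. Theorem 1 measures both at once.

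We have not optimized the exponents in Theorems 1 and 2. The error in Theorem 1 is additive, so it does not give the order of an eigenvalue that tends to zero. We do not treat the largest eigenvalue, which is also sensitive to rare clusters of observations.

## 6 Proofs

### 6.1 Two lemmas

Let $\ell_n^*$ be defined as $\ell_n$, but with a Poisson$(n)$ number of observations and the same normalization $1/n$.

**Lemma 1** $|\ell_n-\ell_n^*|\le n^{-1/2}$.

*Proof* Let $g(r)$ be the expectation obtained with $r$ observations and normalization $1/n$. Test the matrix built from $r+1$ observations on the lowest eigenvector of the matrix built from the first $r$. Since $\mathbf G\preceq\mathbf I$, this gives $0\le g(r+1)-g(r)\le1/n$. A Poisson$(n)$ variable has mean absolute deviation at most $\sqrt n$. □

**Lemma 2** *Let $\pi$ be a finitely supported probability on $\mathbb R^D$ with mean $m$, and let $\theta>0$. There is a finite mixture $\pi=\sum_l\kappa_l\pi_l$ such that each $\pi_l$, centered at its mean $m_l$, is $\theta$-sub-Gaussian, and*

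$$\sum_l\kappa_l\,\mathrm{KL}(\pi_l\|\pi)\le\frac1{2\theta^2}\sum_l\kappa_l|m_l-m|^2.\tag{1}$$

*Proof* For a probability $\nu$ on the support of $\pi$, with mean $m_\nu$, set $F(\nu):=|m_\nu|^2/(2\theta^2)+\mathrm{Ent}(\nu)$. Every mixture representing $\pi$ satisfies

$$\sum_l\kappa_lF(\pi_l)-F(\pi)=\sum_l\kappa_l\Big[\frac{|m_l-m|^2}{2\theta^2}-\mathrm{KL}(\pi_l\|\pi)\Big].\tag{2}$$

The graph of $F$ has a compact convex hull. Hence some finite mixture with positive weights maximizes (2). The maximum is nonnegative, which is (1).

Let $\nu\ll\pi_l$. For small $r>0$, write $\pi_l=r\nu+(1-r)\nu_r$ with $\nu_r$ a probability. By maximality, this further splitting cannot increase the mean of $F$. Applying (2) to it gives

$$r\Big[\frac{|m_\nu-m_l|^2}{2\theta^2}-\mathrm{KL}(\nu\|\pi_l)\Big]\le(1-r)\,\mathrm{KL}(\nu_r\|\pi_l)=O(r^2).$$

Thus $|m_\nu-m_l|^2\le2\theta^2\,\mathrm{KL}(\nu\|\pi_l)$. The Gibbs variational formula then gives

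$$\log\int e^{\langle a,t-m_l\rangle}\mathrm d\pi_l(t)=\sup_\nu\big[\langle a,m_\nu-m_l\rangle-\mathrm{KL}(\nu\|\pi_l)\big]\le\frac{\theta^2|a|^2}2.\qquad\square$$

### 6.2 Proof of the lower bound in Theorem 1

Put $\gamma:=\sqrt{T/n}$, $\rho:=\gamma^{2/3}$ and $\Phi:=\Phi(T)$. By Lemma 1 it suffices to prove

$$\ell_n^*\ge\Phi-12\rho.\tag{3}$$

We may assume $\rho\le1/4$.

**Step 1: reduction to Bernoulli variables.** Replacing $\psi$ by $\psi\mathbf 1_{k\le T}$ leaves $\Phi$ unchanged and does not increase $\ell_n^*$. Next, partition the ball of radius $\sqrt T$ into finitely many cells of diameter at most $\kappa$, and replace $\psi$ by its conditional expectation given its cell. This preserves the bounds $k\le T$ and $\mathbf P+\mathbf G\preceq\mathbf I$. It changes each of $\Phi$ and $\ell_n^*$ by at most $2\kappa\sqrt T$. So we may assume that $\psi$ takes finitely many values $y$, with probabilities $\mu_y>0$.

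Take $M>n$ copies of each vector $y/\sqrt n$, and select each copy independently with probability $n\mu_y/M$. As $M\to\infty$, the counts converge in law to independent Poisson variables.

It is therefore enough to bound $\mathbb E[1\wedge\lambda]$, where

$$\lambda:=\lambda_{\min}\Big(\mathbf P+\sum_i\xi_iz_iz_i^\top\Big).$$

Here the sum is finite, the $\xi_i$ are independent Bernoulli$(\alpha_i)$ variables, $|z_i|\le\gamma$, and $\mathbf P+\sum_i\alpha_iz_iz_i^\top\preceq\mathbf I$. Write $a(i):=\langle a,z_i\rangle$. Then

$$Q_T(a)=a^\top\mathbf Pa+\sum_i\alpha_i\big(a(i)^2\wedge\gamma^2\big).$$

We use the definition of $\Phi$ in two ways. Applying it to $\pm a/|a|$, with a random sign, gives

$$a^\top\mathbf Pa+\sum_i\alpha_ia(i)^2\ge\Phi|a|^2\qquad\text{for all }a\in\mathbb R^D.\tag{4}$$

If $w$ is $\theta$-sub-Gaussian, then

$$\mathbb E\Big[w^\top\mathbf Pw+\sum_i\alpha_i\big(w(i)^2\wedge\gamma^2\theta^2\big)\Big]\ge\Phi\,\mathbb E|w|^2-\theta^2.\tag{5}$$

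Indeed, either $w/\theta\in\mathscr U$ or the right-hand side is negative.

**Step 2: decomposition of the eigenvector.** Let $t=t(\xi)$ be a unit eigenvector associated with $\lambda$. It takes finitely many values. Set

$$\theta_j:=2^{-j}\gamma^{1/3},\qquad h_j:=2^{-j}\gamma=\rho\,\theta_j,$$

and fix $J\ge1$ with $D\theta_J^2\le\rho/3$.

Apply Lemma 2 with $\theta_0$ to the law of $t$. Let $U_0$ be the label of the component, drawn given $t$ with independent randomness. For $1\le j\le J$, apply Lemma 2 with $\theta_j$ to the law of $t$ given $U_{j-1}$. Let $U_j$ consist of $U_{j-1}$ and the new label, drawn in the same way. Put

$$m_j:=\mathbb E[t\mid U_j],\qquad d_0:=m_0,\qquad d_j:=m_j-m_{j-1}.$$

Given $U_j$, the vector $t-m_j$ is $\theta_j$-sub-Gaussian. By Jensen's inequality, $d_j$ is $\theta_{j-1}$-sub-Gaussian for $j\ge1$. Also $\mathbb E|t-m_J|^2\le D\theta_J^2$, so orthogonality of the increments gives

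$$1-\rho/3\le\sum_{j=0}^J\mathbb E|d_j|^2\le1.\tag{6}$$

Let $I_j:=I(\xi;U_j)=I(t;U_j)$. By (1) and the chain rule, $I_j\le\sum_{l\le j}\mathbb E|d_l|^2/(2\theta_l^2)$. Summing a geometric series, we obtain

$$\sum_{j=0}^Jh_j^2I_j\le\frac23\rho^2.\tag{7}$$

**Step 3: a bounded approximation of each $t(i)$.** Let $\tau_i$ be the first $j\le J$ such that $|m_j(i)|>h_j$, and $\tau_i:=J$ if there is none. This is a stopping time for $(U_j)$. Since $|m_0(i)|\le\gamma=h_0$, we have $\tau_i\ge1$. Let $v_i$ be the projection of $m_{\tau_i}(i)$ on the interval $[-3h_{\tau_i},3h_{\tau_i}]$. Then

$$\sum_i\alpha_i\mathbb Ev_i^2\le\sum_i\alpha_i\mathbb E\,m_{\tau_i}(i)^2\le\sum_i\alpha_i\mathbb E\,t(i)^2\le1.\tag{8}$$

Fix $i$, and drop it from the notation in this paragraph. Since $|m_{\tau-1}|\le2h_\tau$, we have $|m_\tau-v|\le(|d_\tau|-h_\tau)_+$. By optional stopping,

$$\mathbb E[2tv-v^2]=\mathbb E\,m_\tau^2-\mathbb E(m_\tau-v)^2\ge\mathbb E\sum_{j\le\tau}\big(d_j^2\wedge h_j^2\big).$$

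The term $j=0$ equals $d_0^2$. For $j\ge1$ we have $\gamma^2\theta_{j-1}^2=4\rho h_j^2\le h_j^2$. If $\tau<J$, then $|m_\tau|>h_\tau$, and hence $\sum_{j>\tau}4\rho h_j^2\le\frac43\rho\,m_\tau^2$. It follows that

$$\mathbb E[2tv-v^2]\ge\mathbb E\,d_0^2+\sum_{j=1}^J\mathbb E\big[d_j^2\wedge\gamma^2\theta_{j-1}^2\big]-\frac43\rho\,\mathbb E\,m_\tau^2.$$

Multiply by $\alpha_i$, sum over $i$, and add the inequality $\mathbb E[t^\top\mathbf Pt]\ge\sum_j\mathbb E[d_j^\top\mathbf Pd_j]$. Apply (4) to $d_0$ and (5) to the other $d_j$. Using (6), (8) and $\sum_j\theta_j^2\le\frac43\rho$, we get

$$\mathbb E\Big[t^\top\mathbf Pt+\sum_i\alpha_i\big(2t(i)v_i-v_i^2\big)\Big]\ge\Phi-3\rho.\tag{9}$$

**Step 4: return to the sample.** We reveal the variables in the following order. For $j=0,\dots,J$, we first reveal $U_j$. We then reveal the $\xi_i$ with $\tau_i=j$, in increasing order of $i$.

Formally, let $\mathscr H_{j,i}$ be generated by $U_j$, by all the $\xi_l\mathbf 1_{\tau_l<j}$, and by the $\xi_l\mathbf 1_{\tau_l=j}$ with $l<i$. These $\sigma$-fields increase in the lexicographic order. On $\{\tau_i=j\}$, set

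$$\beta_i:=\mathbb P[\xi_i=1\mid\mathscr H_{j,i}],\qquad w_i:=1\wedge\frac{\alpha_i}{\beta_i}.$$

Given $U_j$, the order of revelation up to stage $j$ is deterministic. Apply the chain rule, in that order, to the divergence between the law of $\xi$ given $U_j$ and the product law of $\xi$. Keep only the terms of stage $j$ and average over $U_j$. This gives

$$\mathbb E\sum_{i:\,\tau_i=j}\mathrm{KL}\big(\mathrm{Ber}(\beta_i)\,\|\,\mathrm{Ber}(\alpha_i)\big)\le I_j.$$

Each summand is at least $(\alpha_i-\beta_i)_+^2/(2\alpha_i)$. Since $|v_i|\le3h_{\tau_i}$, inequality (7) yields

$$\mathbb E\sum_iv_i^2\,\frac{(\alpha_i-\beta_i)_+^2}{\alpha_i}\le18\sum_jh_j^2I_j\le12\rho^2.\tag{10}$$

Define

$$Z:=\sum_iw_i(\xi_i-\beta_i)v_iz_i,\qquad Z':=\sum_iw_i(\xi_i-\beta_i)v_i^2.$$

On $\{\tau_i=j\}$, the variables $v_i$ and $w_i$ are $\mathscr H_{j,i}$-measurable. So $Z$ and $Z'$ are sums of martingale differences indexed by $(j,i)$. Hence $\mathbb EZ'=0$. Since $w_i^2\beta_i\le\alpha_i$, (8) gives $\mathbb E|Z|^2\le\gamma^2$.

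We have $t(i)^2\ge w_i\big(2t(i)v_i-v_i^2\big)$ and $w_i\beta_i=\alpha_i-(\alpha_i-\beta_i)_+$. Therefore

$$\sum_i\xi_it(i)^2\ge\sum_i\alpha_i\big(2t(i)v_i-v_i^2\big)-2\sum_i(\alpha_i-\beta_i)_+|t(i)v_i|+2\langle t,Z\rangle-Z'.$$

By the Cauchy–Schwarz inequality, (8) and (10), the second sum on the right has expectation at most $\sqrt{12}\,\rho$. Adding $t^\top\mathbf Pt$ and using (9), we obtain

$$\mathbb E\lambda\ge\Phi-10\rho-2\gamma.$$

Finally, for any fixed unit vector $e$,

$$\mathbb E(\lambda-1)_+\le\mathbb E\Big|\sum_i(\xi_i-\alpha_i)e(i)^2\Big|\le\gamma.$$

Since $\gamma\le\rho/2$, inequality (3) follows. □

### 6.3 Proof of the upper bound in Theorem 1

Put $K:=\sqrt{T/n}$. By Lemma 1 it suffices to show $\ell_n^*\le\Phi(T)+17/K$, and we may assume $K\ge4$.

With a Poisson number of observations, the vectors $\psi(X_i)/\sqrt n$ form a Poisson process $\mathscr Z$. Its intensity $\Lambda$ satisfies $\mathbf P+\int zz^\top\mathrm d\Lambda\preceq\mathbf I$. For a finite configuration $\mathscr Y$, counted with multiplicities, let

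$$\mathbf M(\mathscr Y):=\mathbf P+\sum_{z\in\mathscr Y}zz^\top.$$

Let $\Pi_l(\mathscr Y)$ be the orthogonal projector on its $l\wedge D$ lowest eigenvectors, chosen measurably.

Take $u\in\mathscr U$ independent of $\mathscr Z$, and let $V:=\mathbb E|u|^2\ge1$. Partition $\mathbb R^D$ into

$$B_1:=\{z:|\langle u,z\rangle|>K\},\qquad B_2:=\{z\notin B_1:|z|>K\},\qquad B_3:=(B_1\cup B_2)^c.$$

Let $\mathscr Z'$ be obtained from $\mathscr Z$ by deleting the points in $B_1$, and let $r$ be their number. Then $\mathbb Er=\mathbb E\Lambda(B_1)\le V/K^2$. Put $\Pi:=\Pi_r(\mathscr Z')$ and $\bar\lambda:=1\wedge\lambda_{\min}(\mathbf M(\mathscr Z))$. The deletion changes the matrix by a term of rank at most $r$. By interlacing,

$$\bar\lambda\,|(\mathbf I-\Pi)t|^2\le t^\top\mathbf M(\mathscr Z')\,t\qquad\text{for all }t\in\mathbb R^D.\tag{11}$$

**Step 1: $\Pi u$ is small.** Let

$$F(u,\mathscr Y):=\sum_{l\ge0}K^{-l}\exp\big(|\Pi_l(\mathscr Y)u|^2/4\big).$$

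Given $u$, the law of $\mathscr Z'$ is that of $\mathscr Z$ conditioned to avoid $B_1$. This event has probability $e^{-\Lambda(B_1)}$. By Lemma 4 in the Appendix,

$$\mathbb E\big[F(u,\mathscr Z')e^{-\Lambda(B_1)}\big]\le\mathbb EF(u,\mathscr Z)\le\big(1-\sqrt2/K\big)^{-1}\le e^{2/K}.$$

Keep only the term $l=r$ and apply Jensen's inequality. We get

$$\mathbb E|\Pi u|^2\le4(1+\log K)\frac V{K^2}+\frac8K\le\frac{12V}K.\tag{12}$$

**Step 2: the points in $B_2$ can be cancelled.** Set

$$g:=\sum_{z\in\mathscr Z\cap B_2}\frac{\langle u,z\rangle}{|z|^2}\,z,\qquad t:=u-g,\qquad \mathbf W:=\int_{B_2}\frac{zz^\top}{|z|^2}\,\mathrm d\Lambda\preceq K^{-2}\mathbf I.$$

Write $\mathbb E_u$ for the expectation given $u$. Then $\mathbb E_ug=\mathbf Wu$, and

$$\mathbb E_u|g|^2=|\mathbf Wu|^2+u^\top\mathbf Wu\le2|u|^2/K^2.$$

For $z\in\mathscr Z\cap B_2$, the term of $g$ coming from $z$ cancels $\langle u,z\rangle$ in $\langle t,z\rangle$. Mecke's formula therefore gives

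$$\mathbb E_u\sum_{z\in\mathscr Z\cap B_2}\langle t,z\rangle^2=\int_{B_2}\mathbb E_u\langle g,z\rangle^2\,\mathrm d\Lambda(z)\le2|u|^2/K^2.$$

Given $u$, the points in $B_3$ are independent of $g$. Let $\mathbf A:=\mathbf P+\int_{B_3}zz^\top\mathrm d\Lambda$. Then $0\preceq\mathbf A\preceq\mathbf I$ and $u^\top\mathbf Au\le Q_T(u)$. The penalty and these points thus contribute

$$\mathbb E_u[t^\top\mathbf At]\le Q_T(u)+4|u|^2/K^2.$$

Altogether,

$$\mathbb E\big[t^\top\mathbf M(\mathscr Z')t\big]\le\mathbb EQ_T(u)+6V/K^2.\tag{13}$$

**Step 3: conclusion.** The left-hand side of (11) is at least $\bar\lambda|u|^2-|\Pi u|^2-2|u||g|$. By independence, $\mathbb E[\bar\lambda|u|^2]=\ell_n^*V$. With (12) and (13),

$$\ell_n^*\le\frac{\mathbb EQ_T(u)}V+\frac6{K^2}+\frac{12+2\sqrt2}K\le\frac{\mathbb EQ_T(u)}V+\frac{17}K.$$

Take the infimum over $u$. □

### 6.4 Other proofs of Section 2

*Proof (Corollary 1)* For the upper bound, apply Theorem 1 with $T=2T(\lambda+\eta)$ and $n\ge(13/\eta)^3T$.

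For the lower bound, note first that $\ell_n$ is nondecreasing. Indeed, $\widehat{\mathbf G}$ is the average of its leave-one-out versions, and $1\wedge\lambda_{\min}$ is concave. Now take $n=N(\lambda)\vee\lceil4/\eta^2\rceil$ and $T=(34/\eta)^2n$. Theorem 1 gives $\Phi(T)\ge\lambda-\eta$. □

*Proof (Proposition 1)* In the orthonormal case,

$$|u|^2-Q_T(u)=\int_{\{k>T\}}u^2\,\mathrm d\mu+\int_{\{k\le T\}}(u^2-T)_+\,\mathrm d\mu.\tag{14}$$

1. By Lemma 4, $\mathbb E\,u(x)^2\le k(x)$ and $\mathbb E(u(x)^2-T)_+\le4k(x)e^{-T/(2k(x))}$. Insert these bounds in (14) and use $\mathbb E|u|^2\ge1$.

2. Let $y:=T/L$. We may assume $y\ge8D$. Call $\beta$ the infimum in the statement. Since $\mu(k>T)\le D/T$, we have $Q_T(u)\ge(\beta-D/y)|u|^2$ whenever $|u|^2\le y$. By Lemma 4,
$$\mathbb E\big[|u|^2\mathbf 1_{|u|^2>y}\big]\le8e^{-y/8}2^{D/2}\le C/y.$$

3. Let $u:=\pm\sqrt{\log q}\;t_{\mathsf j}$, where the sign and the index $\mathsf j$ are independent and uniform. For $l\ge1$,
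$$\mathbb E\langle a,u\rangle^{2l}\le q^{-1}(\log q)^l|a|^{2l}\le l!\,|a|^{2l}\le(2l-1)!!\,|a|^{2l}.$$
Hence $u\in\mathscr U$. Moreover $|u|^2=\log q$, and splitting the integral along $B_{\mathsf j}$ gives $Q_T(u)\le\eta\log q+T\mu(B_{\mathsf j})$. □

*Proof (Corollary 2)* Let $r:=\lceil(26/\phi)^3T\rceil$, so that $\ell_r\ge\phi/2$ by Theorem 1. Let $q:=\lfloor n/r\rfloor$. If $q=0$, the probability bound is trivial for $c$ small enough.

Otherwise, form $q$ disjoint blocks of size $r$. Let $\lambda_1,\dots,\lambda_q$ be the smallest eigenvalues of their Gram matrices. Then $\lambda_{\min}(\widehat{\mathbf G})\ge\frac1{2q}\sum_l(1\wedge\lambda_l)$. The scalar Chernoff bound gives $\mathbb P[\Omega^c]\le e^{-q\phi/16}$, which implies the first claim.

Let $b_S$ be the projection of $b$ on $S$ in $\mathrm L^2(\mu)$. On $\Omega$,

$$\|\hat b-b\|_\mu^2\le\|b-b_S\|_\mu^2+\frac8\phi\|\hat b-b_S\|_n^2.$$

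The function $\hat b-b_S$ is the empirical projection of $b-b_S+\varepsilon$. Hence $\mathbb E\|\hat b-b_S\|_n^2\le\|b-b_S\|_\mu^2+\sigma^2D/n$. □

*Proof (Proposition 2)* For each $i$, take a Poisson$(1)$ number of independent draws from $\mu_i$, the first of which, if there is one, is $X_i$. Their union is a Poisson process of intensity $n\mu$. Given $X_1,\dots,X_n$, its penalized Gram matrix has expectation

$$(1-e^{-1})(\mathbf P+\widehat{\mathbf G})+e^{-1}\mathbf I.$$

The function $(1-\lambda_{\min})_+$ is convex, so $(1-e^{-1})(1-\ell_n)\le1-\ell_n^*$. Conclude with (3). □

### 6.5 Proof of Theorem 2

**Part 1.** Let $H^2:=\eta^{-4}(\mathsf K_\eta+\mathsf E_\eta)$. Since $\mathsf K_\eta\ge1-\eta^2$, we have $H\ge1$. Let $u\in\mathscr U$ and $V:=\mathbb E|u|^2$. With $r_l:=2^l\eta^{-2}$, we attach to $u$ a label $W=(l,w)$ as follows.

- If $|u|\le r_0$, take $W=(0,0)$. Then $|u(x)|\le H$ on $\{k\le\mathsf K_\eta\}$, so $\delta_H(u)\le\eta|u|$.
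- If $r_{l-1}<|u|\le r_l$ with $l\ge1$, take an optimal covering of $B_S$ at height $H/r_l$ and dilate it by $r_l$. It has at most $\exp(4^l)$ elements. Choose $w$ among them with $\delta_H(u-w)\le\eta r_l$.

In both cases $\delta_H(u-w)\le2\eta|u|$.

Give weight $1$ to the label $(0,0)$, and weight $\eta^22^{-l}\exp(-4^l)$ to each label of level $l\ge1$. The total weight is at most $1+\eta^2$. For $l\ge1$ we have $4^l\le4\eta^4|u|^2$. Gibbs' inequality then gives

$$\mathrm{Ent}(W)\le\eta^2+\mathbb E\big[(\log\eta^{-2}+l+4^l)\mathbf 1_{l\ge1}\big]\le13\eta^2V.$$

By Lemma 4, $\bar u:=\mathbb E[u\mid W]$ satisfies $\mathbb E|\bar u|^2\le26\eta^2V$. Since $u=(u-w)-\mathbb E[u-w\mid W]+\bar u$, convexity gives

$$\delta_{2H}(u)\le2\eta|u|+2\eta\,\mathbb E\big[|u|\,\big|\,W\big]+|\bar u|.$$

Thus $\mathbb E\,\delta_{2H}(u)^2\le C\eta^2V$. For any function $f$ and any $T>0$,

$$\int(f^2-T)_+\,\mathrm d\mu\le4\,\delta_{\sqrt T/2}(f)^2.\tag{15}$$

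By (14) and (15), $\Phi(16H^2)\ge1-C\eta^2$. Apply Theorem 1 with $T=16H^2\le\eta^6n$.

**Part 2.** By Corollary 1, there is $T\le C\eta^{-8}n$ with $\Phi(T)\ge1-\eta^2/8$. By (14),

$$\mathbb E\,\delta_{\sqrt T}(u)^2\le\frac{\eta^2}8\,\mathbb E|u|^2\qquad\text{for all }u\in\mathscr U.\tag{16}$$

Take $u=\pm t$ with $|t|=1$ in (14) and (16). This shows that $\mathsf K_\eta\le T$, and that $\mathsf N_\eta(H)=1$ for $H\ge\sqrt T$.

Now let $H<\sqrt T$. Let $\mathscr W$ be a maximal subset of $B_S$ whose distinct elements satisfy $\delta_H(t-t')>\eta$. It is finite, and $M:=\log\mathrm{Card}\,\mathscr W\ge\log\mathsf N_\eta(H)$. If $M\le8/\eta^2$, then $H^2M\le8T/\eta^2$.

Otherwise, apply Lemma 2 with $\theta^2=1/M$ to the uniform law on $\mathscr W$. By (1), some component has entropy at least $M/2$. If $a$ is the mass of its largest atom, this entropy is at most $\log2+(1-a)M$. Hence $a\le3/4$.

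Draw $t$ and $t'$ independently from this component, and put $u:=\sqrt{M/2}\,(t-t')$. Then $u$ is 1-sub-Gaussian and $\mathbb E|u|^2\le M$. Since $\mathbb P[t\ne t']\ge1/4$,

$$\mathbb E\,\delta_{H\sqrt{M/2}}(u)^2>\eta^2M/8>1.$$

In particular $u\in\mathscr U$, and (16) forces $H^2M/2<T$. In both cases $H^2M\le8T/\eta^2$, so $\mathsf E_\eta\le8T/\eta^2$. □

### 6.6 Proofs of Section 4

Constants in this subsection may depend on $p$ and $s$, and $|E|$ denotes the measure of a set $E\subset\mathbb T^p$. We use the wavelets $\omega_R$ and the maximal function $\mathsf M$ of Appendix B. Let $\mathscr R_L$ be the set of indices with $|R|\ge2^{-L}$, and let $D_L:=\mathrm{Card}\,\mathscr R_L\asymp2^LL^{p-1}$.

**Lemma 3** *Let $p\ge2$. Let $(c_R)_{R\in\mathscr R_L}$ be 1-sub-Gaussian, and let $f:=\sum_Rc_R\omega_R$. For all $K\ge1$,*

$$\mathbb E\,\delta_{K\sqrt{D_L}}(f)^2\le CK^{-1/2}\big(1+\mathbb E\|f\|_\mu^2\big).$$

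*Proof* We split $f$ as in the atomic decomposition of product Hardy spaces, and we select rectangles as in Córdoba and Fefferman (1975). Write $D:=D_L$, and set

$$\Sigma:=\sum_Rc_R^2\frac{\mathbf 1_R}{|R|},\qquad E:=\{\Sigma>KD\}.$$

Then $|E|\le\|f\|_\mu^2/(KD)$. Call $R\in\mathscr R_L$ *heavy* if $|R\cap E|>|R|/2$.

Go through the heavy rectangles in a fixed order. Select one whenever at most half of it is covered by those already selected. Let $\mathscr Q$ be the selected family and $O$ its union. Define

$$\mathscr R(\mathscr Q):=\{R\in\mathscr R_L:\ |R\cap O|>|R|/2\}.$$

This family depends only on $\mathscr Q$, and it contains all heavy rectangles.

Since $O\subset\{\mathsf M\mathbf 1_E>1/2\}$, we have $|O|\le C|E|$. Each selected rectangle adds at least $2^{-L-1}$ to $|O|$. The rectangles of $\mathscr R(\mathscr Q)$ lie in $\{\mathsf M\mathbf 1_O>1/2\}$, and the rectangles of any one shape tile the torus. Hence

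$$\mathrm{Card}\,\mathscr Q\le C2^L|E|,\qquad\mathrm{Card}\,\mathscr R(\mathscr Q)\le CD|E|.$$

Let $f_1:=\sum_{R\in\mathscr R(\mathscr Q)}c_R\omega_R$ and $f_2:=f-f_1$. By Lemma 4,

$$\mathbb E\sum_{\mathscr Q'\subset\mathscr R_L}(KD)^{-\mathrm{Card}\,\mathscr Q'}\,2^{-\mathrm{Card}\,\mathscr R(\mathscr Q')/2}\exp\Big(\frac14\sum_{R\in\mathscr R(\mathscr Q')}c_R^2\Big)\le\Big(1+\frac1{KD}\Big)^D\le e^{1/K}.$$

Keep only the term $\mathscr Q'=\mathscr Q$ and apply Jensen's inequality. We get

$$\mathbb E\|f_1\|_\mu^2\le\frac4K+C\,\frac{2^L\log(KD)+D}{KD}\,\mathbb E\|f\|_\mu^2\le CK^{-1/2}\big(1+\mathbb E\|f\|_\mu^2\big).$$

The last step uses $2^L\log D\le CD$. This is the only place where $p\ge2$ is needed.

Let $\Sigma_2$ be defined as $\Sigma$, with the coefficients of $f_2$. No rectangle occurring in $f_2$ is heavy, so each has $|R\setminus E|\ge|R|/2$. For every $g\ge0$, it follows that

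$$\int\Sigma_2\,g\,\mathrm d\mu\le2\int_{E^c}\Sigma\cdot\mathsf Mg\,\mathrm d\mu\le C\sqrt{KD}\,\|f\|_\mu\|g\|_\mu.$$

By duality and (W3), $\int f_2^4\,\mathrm d\mu\le CKD\|f\|_\mu^2$. Hence $\delta_{K\sqrt D}(f_2)^2\le C\|f\|_\mu^2/K$. We conclude with $\delta_{K\sqrt D}(f)\le\|f_1\|_\mu+\delta_{K\sqrt D}(f_2)$. □

*Proof (Theorem 3)* Fix $L'\ge L$. Set

$$a_R:=\big(1+(2^L|R|)^{-2s}\big)^{-1/2},\qquad\psi:=(a_R\omega_R)_{R\in\mathscr R_{L'}},\qquad\mathbf P:=\mathbf I-\mathbf G.$$

For $f=\langle u,\psi\rangle$, property (W2) gives $|u|^2\asymp\|f\|_\mu^2+4^{-sL}\|f\|_{(s)}^2$. Moreover,

$$1-\lambda_{\min}(\mathbf P+\widehat{\mathbf G})=\sup_{u\neq0}\frac{\|f\|_\mu^2-\|f\|_n^2}{|u|^2}.$$

It is thus enough to make $1-\ell_n$ small uniformly in $L'$. The theorem then follows by monotone convergence, because finite wavelet sums are dense in $\mathrm H^s_{\mathrm{mix}}$ and point evaluations are continuous on that space.

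Split the indices into layers: $\mathscr R_L$ for $l=0$, and $\mathscr R_{L+l}\setminus\mathscr R_{L+l-1}$ for $l\ge1$. On layer $l$ we have $a_R\le2^{-sl}$. Since $D_{L+l}\le C2^l(1+l)^{p-1}D_L$ and $s>1/2$,

$$\sum_{l\ge0}2^{-sl}\sqrt{D_{L+l}}\le C_0\sqrt{D_L}.$$

With (W1), this gives $k\le CD_L$.

Let $u\in\mathscr U$, and write $f=\sum_l2^{-sl}f_l$ according to the layers. The coefficient vector of $f_l$ is the image of $u$ under a linear contraction, so it is 1-sub-Gaussian. Lemma 3 and Minkowski's inequality give

$$\mathbb E\,\delta_{C_0K\sqrt{D_L}}(f)^2\le CK^{-1/2}\,\mathbb E|u|^2.$$

Take $T:=4C_0^2K^2D_L$, with $K$ large enough that $k\le T$. Then $|u|^2-Q_T(u)=\int(f^2-T)_+\,\mathrm d\mu$, and (15) gives $\Phi(T)\ge1-CK^{-1/2}$. Choose $K$ large, then $n/T$ large, and apply Theorem 1. □

*Proof (Corollary 3)* On $S_L^{\mathrm{hc}}$ we have $\|f\|_{(1)}\le2^L\|f\|_\mu$. So part 1 is Theorem 3 with $s=1$ and $\eta/2$.

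For part 2, apply Theorem 3 with $\eta/2$ and the largest admissible $L$. Then $2^{-L}\le C(\log n)^{p-1}/n$, with $C$ now depending also on $\eta$. By Markov's inequality, with probability at least $1-\eta$, every $g\in\mathrm H^s_{\mathrm{mix}}$ satisfies

$$\|g\|_\mu^2\le2\|g\|_n^2+4^{-sL}\|g\|_{(s)}^2.$$

Take $g=f-\mathcal I_nf$. It vanishes on the sample, and $\|g\|_{(s)}\le\|f\|_{(s)}$. If no $L$ is admissible, then $n$ is bounded and the inequality $\|g\|_\mu\le\|g\|_{(s)}$ is enough. □

## A Sub-Gaussian vectors

**Lemma 4** *Let $u$ be 1-sub-Gaussian.*

1. *$\mathbb E\langle a,u\rangle^2\le|a|^2$, and $\mathbb P[\langle a,u\rangle^2>y]\le2e^{-y/(2|a|^2)}$ for all $y>0$.*
2. *If $\Pi$ is an orthogonal projector of rank $l$, then $\mathbb E\exp(|\Pi u|^2/4)\le2^{l/2}$.*
3. *If $W$ is a discrete random variable, then $\mathbb E\big|\mathbb E[u\mid W]\big|^2\le2\,\mathrm{Ent}(W)$.*

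*Proof* Part 1 is classical. For part 2, let $g$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{|\Pi u|^2/4}=\mathbb Ee^{\langle\Pi g,u\rangle/\sqrt2}\le\mathbb Ee^{|\Pi g|^2/4}=2^{l/2}.$$

For part 3, let $F$ be an event of positive probability and $a:=\mathbb E[u\mid F]$. Jensen's inequality gives $e^{|a|^2}\le e^{|a|^2/2}/\mathbb P[F]$, that is, $|a|^2\le-2\log\mathbb P[F]$. Average over the atoms of $W$. □

## B Periodic wavelets

The constant function and the periodized Meyer wavelets form an orthonormal basis of $\mathrm L^2(\mathbb T)$. Each is attached to a dyadic interval. The constant is attached to $[0,1)$ and counts as a separate level. The tensor products $\omega_R$ are attached to dyadic rectangles $R$, and the *shape* of $R$ is its vector of levels. We use the following facts.

- (W1) For each shape, $\sum_R\omega_R(x)^2\le C/|R|$ for all $x$, where the sum runs over the rectangles of that shape.
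- (W2) $\big\|\sum_Rc_R\omega_R\big\|_{(s)}^2\asymp\sum_R|R|^{-2s}c_R^2$.
- (W3) $\int\big(\sum_Rc_R\omega_R\big)^4\mathrm d\mu\le C\int\big(\sum_Rc_R^2\mathbf 1_R/|R|\big)^2\mathrm d\mu$.

See Meyer (1992) for $p=1$. Properties (W1) and (W2) tensorize directly. For the product form of (W3), see DeVore et al (1998).

The dyadic strong maximal function is $\mathsf Mg(x):=\sup_{R\ni x}|R|^{-1}\int_R|g|\,\mathrm d\mu$. Doob's inequality in each variable gives $\|\mathsf Mg\|_\mu\le2^p\|g\|_\mu$.

## References

Asadi AR, Abbe E, Verdú S (2018) Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems* 31

Austin T (2018) Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS* 128

Brailovskaya T, van Handel R (2024) Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis* 34

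Cohen A, Davenport MA, Leviatan D (2013) On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13

Comte F, Genon-Catalot V (2020) Regression function estimation as a partly inverse problem. *Annals of the Institute of Statistical Mathematics* 72

Córdoba A, Fefferman R (1975) A geometric proof of the strong maximal theorem. *Annals of Mathematics* 102

Dai F, Kosov E, Temlyakov V (2026) A survey of sampling discretization of integral and uniform norms. arXiv:2603.02459

DeVore RA, Konyagin SV, Temlyakov VN (1998) Hyperbolic wavelet approximation. *Constructive Approximation* 14

Dolbeault M, Krieg D, Ullrich M (2023) A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis* 63

Dussap F (2023) Nonparametric multiple regression by projection on non-compactly supported bases. *Annals of the Institute of Statistical Mathematics* 75

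Eldan R (2020) Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176

Koltchinskii V, Mendelson S (2015) Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* 2015

Krieg D, Ullrich M (2021) Function values are enough for $L_2$-approximation. *Foundations of Computational Mathematics* 21

Krieg D, Ullrich M (2026) Approximation of functions: optimal sampling and complexity. arXiv:2602.02066

Marton K (1986) A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32

Meyer Y (1992) *Wavelets and Operators*. Cambridge University Press

Oliveira RI (2016) The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166

Rudelson M (1999) Random vectors in the isotropic position. *Journal of Functional Analysis* 164

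Saumard A (2018) On optimality of empirical risk minimization in linear aggregation. *Bernoulli* 24

Srivastava N, Vershynin R (2013) Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability* 41

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12

Tropp JA (2025) Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578

Weinberger T (2026) Subspace uncertainty and sharp sampling thresholds on the Boolean cube. arXiv:2610.12358

Yaskov P (2014) Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electronic Communications in Probability* 19
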